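# Exact Limits of Variable Selection with FDR Control in Gaussian Joint Factor Models with Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Joint factor models relate many covariates to latent factors that are measured through a panel of observed variables. Existing screening procedures estimate the factors first. We determine which covariates can be selected when the factors are weak, including when they lie at or below the spectral threshold and the leading principal components fail to estimate them. We assume independent Gaussian covariates, linear effects, isotropic Gaussian noise, boundedly many factors and active covariates, a panel dimension proportional to the sample size $n$, and $n^{c}\le\log p\le n/c$ for the number $p$ of covariates. Up to an arbitrarily small relative change in the penalty, the selectable covariates form the set $T$ that maximizes $n\Psi-|T|\log p$, where $\Psi$ is an explicit Marchenko–Pastur integral depending on $T$. A likelihood scan over all principal components finds this set without knowing the number or strengths of the factors, and controls the false discovery rate (FDR) in finite samples. No rule that controls the FDR uniformly can reliably find any other active covariate. Below the threshold, independent covariates help each other to be found. With one factor, a single strong covariate lowers the squared effect needed by another from order $(\log p/n)^{1/2}$ to order $\log p/n$. No marginal screening index attains this gain.

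**Key words:** False discovery rate, High-dimensional screening, Joint models, Multiple knockoffs, Phase transition, Weak factors.

## 1. Introduction

Many responses of scientific interest, such as well-being or disease severity, are observed only through a collection of noisy indicators. A joint model describes the indicators by a factor model and regresses the factors on covariates (Roy and Lin, 2000). For ultrahigh-dimensional covariates, Yu et al. (2023) proposed marginal screening against the latent responses. Pan, Xiong and Ai (in press) developed a robust version that estimates the factors, ranks the covariates by a conditional quantile index, and applies knockoffs to those retained.

Pan, Xiong and Ai give particular attention to weak factors, both in choosing the number of factors and in their simulations. Their screening theory, however, assumes pervasive factors, whose eigenvalues are proportional to the panel dimension. Bounded eigenvalues behave quite differently. Below the threshold of Baik, Ben Arous and Péché (2005), the leading principal components are asymptotically uncorrelated with the factors (Paul, 2007; Benaych-Georges and Nadakuditi, 2012), so the first step of the procedure fails. Three questions follow. Which covariates can still be selected? Must the factors or their number be estimated first? Does screening the covariates one at a time lose anything?

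Several lines of work bear on these questions. Onatski, Moreira and Hallin (2013) and Dobriban (2017) showed that bulk eigenvalues help to detect a subcritical spike. Bloemendal et al. (2016) showed that bulk eigenvectors also retain information about it, and Noiry (2021) computed the limiting spectral measure in the direction of a spike. The mutual information of low-rank models, including models with structured priors, is known up to $o(n)$ (Miolane, 2017; Lelarge and Miolane, 2019; Aubin et al., 2019). That error is too large when $\log p=o(n)$. Baik et al. (2021) studied a related rank-one spin glass in a small external field. Supervised screening for weak factors, as in Hou, Gao and Tsay (2026), selects parts of the panel rather than the covariates that drive it.

Support recovery has also been analyzed as a multiple-access channel (Jin, Kim and Rao, 2011; Scarlett and Cevher, 2017), and maximal decodable subsets for such channels appear in Motahari and Khandani (2011). The form of our answer comes from this literature. There the observations are independent given the active coefficients. Here the unknown loadings couple all observations, and the main difficulty is to compute the information.

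This paper makes three contributions, all for the Gaussian linear model of Section 2.1 under the conditions of Section 3. First, we identify the selectable covariates with the exact constant. The factors may lie above, at or below the threshold, and the effects may have very different sizes. Second, we give a procedure that attains this limit with finite-sample FDR control, and show that every marginal screening index can fall short of it by a power of $n$. Third, we show that in the principal component basis the factors are independent Gaussians, up to a relative entropy much smaller than $\log p$. This approximation is the basis of the other results.

Section 2 presents the model and the procedure. Section 3 states the theoretical results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow.

## 2. Spectral Scan Procedure

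### 2.1 Weak Factor-Covariate Model

We observe an $n\times d$ panel $Z$ and an $n\times p$ covariate matrix $X$ satisfying

$$
Z=FB^T+E,\qquad F=X_{\mathcal A}\beta^T+\Xi. \tag{2.1}
$$

Here $F$ is the $n\times K$ factor matrix, $\mathcal A$ is the active set of size $s$, and $\beta$ is a $K\times s$ matrix with nonzero columns $\beta_j$, $j\in\mathcal A$. For $T\subset\mathcal A$, let $\beta_T$ be the corresponding submatrix and put

$$
R_T=\sum_{j\in T}\beta_j\beta_j^T .
$$

The matrices $X$, $E$ and $\Xi$ are independent. The entries of $X$ and $E$ are independent $N(0,1)$, and the rows of $\Xi$ are independent $N(0,I-R_{\mathcal A})$. Thus $F$ has independent standard normal entries. We use the usual identification $B^TB=\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_K)$ and write $B=V\Lambda^{1/2}$.

In this model, the set of covariates that affect a conditional quantile of some factor is $\mathcal A$ at every quantile level.

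### 2.2 An Information Index for Sets of Covariates

Let $\omega=(d-K)/n$, $\gamma=(1+\sqrt\omega)^2$ and $\gamma_-=(1-\sqrt\omega)^2$. Let $\mu$ be the Marchenko–Pastur law with density $\sqrt{(\gamma-y)(y-\gamma_-)}/(2\pi y)$ on $[\gamma_-,\gamma]$ and mass $(1-\omega)_+$ at zero. Factor $k$ is above the spectral threshold when $\lambda_k^2>\omega$. Define

$$
A_k=1+\frac{\omega}{\lambda_k},\qquad z_k=(1+\lambda_k)A_k,\qquad
\sigma_k(y)=\frac{A_k}{z_k-y},\qquad q_k=\frac{(\lambda_k^2-\omega)_+}{\lambda_k(1+\lambda_k)}.
$$

Note that $z_k-\gamma=(\lambda_k-\sqrt\omega)^2/\lambda_k\ge0$. With $\Sigma(y)=\mathrm{diag}\{\sigma_k(y)\}$, our index is

$$
\Psi(R)=-\frac12\int\log\det\big[I+R\{\Sigma(y)-I\}\big]\,d\mu(y). \tag{2.2}
$$

**Proposition 1.** *Assume Conditions (C1)–(C3) of Section 3.*

*(i) The map $T\mapsto\Psi(R_T)$ is nondecreasing and supermodular, and $\Psi(\beta_j\beta_j^T)\ge c|\beta_j|^4$.*

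*(ii) If $\min_k(\omega-\lambda_k^2)$ is positive and bounded away from zero, then*

$$
\Psi(R)=\frac14\sum_{k,l}\frac{\lambda_k\lambda_l}{\omega-\lambda_k\lambda_l}R_{kl}^2+O(\|R\|^3).
$$

*(iii) If $\min_k(\lambda_k^2-\omega)$ is positive and bounded away from zero, then $\Psi(R)=\frac12\sum_kq_kR_{kk}+O(\|R\|^2)$.*

Above the threshold, small effects therefore contribute additively to first order. Below it they reinforce each other. For $\kappa>0$, define

$$
\mathcal A(\kappa)=\text{the largest maximizer over }T\subset\mathcal A\text{ of }\ n\Psi(R_T)-\kappa|T|\log p. \tag{2.3}
$$

This set is well defined because supermodularity makes a union of maximizers a maximizer.

### 2.3 A Likelihood Based on All Principal Components

Let $\ell_1\ge\cdots\ge\ell_n$ and $u_1,\ldots,u_n$ be the eigenvalues and eigenvectors of $G=ZZ^T/n$. Let $K_0$ and $s_0$ be upper bounds on $K$ and $s$, and set $\eta=n^{-2/3}(\log p)^{1/3}$. Define $\hat\Sigma_i=\mathrm{diag}(\hat\sigma_{i1},\ldots,\hat\sigma_{iK})$ by

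$$
\hat\sigma_{ik}=n\quad(i\le K_0),\qquad
\hat\sigma_{ik}=\frac{A_k}{\max(z_k+\eta-\ell_i,\ \eta/2)}\quad(i>K_0).
$$

Consider any set $T$ of columns and any candidate parameter $\vartheta=(K,\Lambda,\beta_T)$ with $\|\beta_T\|<1$. Put $x_{iT}=X_T^Tu_i$ and $\Omega_{iT}=I+\beta_T^T(\hat\Sigma_i-I)\beta_T$, and let

$$
\iota_\vartheta(T)=\frac12\sum_{i=1}^n\big\{x_{iT}^T(I-\Omega_{iT}^{-1})x_{iT}-\log\det\Omega_{iT}\big\}. \tag{2.4}
$$

This is the log likelihood ratio of independent $N(0,\Omega_{iT})$ vectors against standard normal vectors.

Let $W(T)$ be the maximum of (2.4) over the grid on which $K\le K_0$, $0<\lambda_k\le n$, and the entries of $\Lambda$ and $\beta_T$ are multiples of $n^{-4}$. Set $W(\emptyset)=0$.

### 2.4 FDR Control via Multiple Knockoffs

We combine a complexity penalty (Barron and Cover, 1991) with multiple knockoff copies (Candès et al., 2018; Gimenez and Zou, 2019).

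**Algorithm 1: Spectral scan.** *Input:* $Z$, $X$, the bounds $K_0$ and $s_0$, and a level $\alpha$.

1. Draw $M=\lceil s_0/\alpha\rceil$ independent copies of each column of $X$ from its distribution.
2. Among sets $T$ of at most $s_0$ of the $(M+1)p$ columns, maximize $W(T)-|T|\{\log p+(\log p)^{3/4}\}$, breaking ties uniformly at random.

*Output:* the set $\hat{\mathcal A}$ of original columns in the maximizer.

**Theorem 1.** *Suppose only that the columns of $X$ are independent with known distributions. Call column $j$ inactive if it is independent of $Z$ given the other columns. For every sample size and every conditional law of $Z$, the expected number of inactive columns in $\hat{\mathcal A}$ is at most $\alpha$. Hence the FDR and the family-wise error rate are at most $\alpha$.*

## 3. Theoretical Results

Fix $c_0\in(0,1)$, $K_0$, $s_0$ and $\alpha$. All other quantities may depend on $n$. We impose the following conditions on model (2.1).

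**(C1)** (Dimensionality) $c_0\le d/n\le1/c_0$ and $n^{c_0}\le\log p\le n/c_0$.

**(C2)** (Factors) $K\le K_0$ and $c_0\le\lambda_k\le1/c_0$ for all $k$.

**(C3)** (Covariates) $s\le s_0$ and $R_{\mathcal A}\preceq(1-c_0)I$.

Condition (C1) is the ultrahigh-dimensional regime of the screening literature. Condition (C2) requires no gap between the strengths, and no gap between a strength and the threshold. Condition (C3) places no lower bound on the effects.

For the impossibility results we use the *uniform prior*, under which $V$ is Haar distributed and the active covariates occupy uniformly random positions. A bound under this prior is also a worst-case bound.

**Theorem 2.** *Assume (2.1) and Conditions (C1)–(C3), and fix $\epsilon\in(0,1)$.*

*(i) (Attainability) For every $V$ and every placement of the active covariates, Algorithm 1 satisfies*

$$
P\{\mathcal A(1+\epsilon)\subset\hat{\mathcal A}\subset\mathcal A\}\to1 .
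$$

*(ii) (Impossibility) Let $\check{\mathcal A}$ be any selection rule, possibly using $K$, $\Lambda$ and $\beta$. Under the uniform prior,*

$$
P\big\{\check{\mathcal A}\text{ meets }\mathcal A\setminus\mathcal A(1-\epsilon),\ \ |\check{\mathcal A}|\le p^{\epsilon/4}\big\}\to0 .
$$

*If the rule has FDR at most $\alpha$ under this prior, it selects a member of $\mathcal A\setminus\mathcal A(1-\epsilon)$ with probability at most $\alpha+o(1)$.*

When $\mathcal A(1-\epsilon)=\mathcal A(1+\epsilon)$ for some fixed $\epsilon$, the theorem classifies every active covariate. Those in this set are found with no false discoveries. The others cannot even be placed on a shortlist of polynomial length in $n$. A level-$\alpha$ rule can reach the bound in (ii) simply by selecting everything with probability $\alpha$.

A *marginal index* is a statistic $\psi(Z,X_j)$, with the same function $\psi$ for all $j$. This covers any measure of dependence between $X_j$ and factors estimated from $Z$, including the index of Pan, Xiong and Ai (in press).

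**Theorem 3.** *Assume (2.1), Conditions (C1)–(C3) and the uniform prior. Let $j\in\mathcal A$ satisfy $n\Psi(\beta_j\beta_j^T)\le(1-\epsilon)\log p$ for a fixed $\epsilon\in(0,1)$. For every marginal index, with probability tending to one, more than $p^{\epsilon/3}$ inactive covariates have an index at least as large as that of $X_j$.*

Both theorems rest on a Gaussian approximation. Let $P$ denote the law of $(G,F,X)$, which does not depend on $V$. Define $\tilde P$ as follows:

- $G$ has its true law.
- Given $G$, the vectors $F^Tu_i$ are independent $N(0,\hat\Sigma_i)$, with $\hat\Sigma_i$ evaluated at the true parameter.
- Given $(G,F)$, the matrix $X$ has its true conditional law.

For $T\subset\mathcal A$, write $\iota(T)$ for (2.4) at the true parameter. It is the log density of $X_T$ given $G$ under $\tilde P$, relative to the standard normal law. Let $\iota^*(T)$ be the corresponding quantity under $P$.

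**Theorem 4.** *Assume (2.1) and Conditions (C1)–(C3), and put $L=(\log p)^{2/3}$.*

*(i) $\mathrm{KL}(P\,\|\,\tilde P)\le C\sqrt{\log p}$.*

*(ii) For $T\subset T'\subset\mathcal A$, let $\mathcal I=n\{\Psi(R_{T'})-\Psi(R_T)\}$. Under $P$, both $\iota(T')-\iota(T)$ and $\iota^*(T')-\iota^*(T)$ equal $\mathcal I+O_P(\sqrt{L\mathcal I}+L)$.*

The error in (ii) depends on the increment $\mathcal I$ and not on the total information. This allows effects of very different sizes to be treated together.

## 4. Examples

Let $K=1$ with $\lambda$ fixed, and suppose that $d/n\to\omega_0>\lambda^2$ and $\log p=o(n)$. The factor is then below the threshold. By Proposition 1, $\Psi(r)\sim\kappa_0r^2$ as $r\to0$, where $\kappa_0=\lambda^2/\{4(\omega_0-\lambda^2)\}$.

**Example 1: effects of comparable size.** Let $\beta_j^2=x_j\{\log p/(\kappa_0n)\}^{1/2}$ for constants $x_1\ge\cdots\ge x_s>0$. Suppose that $k^*$ is the unique maximizer of

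$$
(x_1+\cdots+x_k)^2-k,\qquad 0\le k\le s.
$$

By Theorem 2, exactly the first $k^*$ covariates are selectable. By Theorem 3, marginal screening misses every covariate with $x_j<1$.

For $x=(0.9,0.6,0.1)$, the first two covariates can be selected together, although neither can be found marginally. The third cannot be selected. With $s$ equal effects, all are selectable if $x_1>s^{-1/2}$ and none is if $x_1<s^{-1/2}$.

**Example 2: one strong covariate.** Let $s=2$, let $\beta_1^2=r_1\in(0,1)$ be fixed, and let $\beta_2\to0$. The first covariate is always selectable, and the second adds information $n\beta_2^2\Psi'(r_1)\{1+o(1)\}$. Convexity of $\Psi$ and Proposition 1(i) give $\Psi'(r_1)\ge cr_1$. The exact boundary for the second covariate is therefore

$$
\beta_2^2\sim\frac{\log p}{n\Psi'(r_1)},
\qquad\text{whereas every marginal index needs}\qquad
\beta_2^2\ge\{1-o(1)\}\Big(\frac{\log p}{\kappa_0n}\Big)^{1/2}.
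$$

If $\log p=n^a$ with $a<1$, the two differ by a factor of order $n^{(1-a)/2}$. The strong covariate reveals part of the loading vector, and this makes the weak covariate visible.

## 5. Discussions and Extensions

In model (2.1), selection remains possible below the spectral threshold and requires no preliminary estimate of the factors or their number. It can, however, require the covariates to be examined jointly, even when they are independent.

The impossibility results are worst-case bounds for every larger class containing (2.1), including nonparametric and heavy-tailed factor-covariate models. We have not proved attainability in those classes, where the constant may change. Correlated covariates, growing sparsity and polynomial $p$ are also not covered. Algorithm 1 takes $p^{s_0}n^{O(1)}$ operations. This is polynomial for fixed $s_0$ and $K_0$, but it is a benchmark rather than a practical method for large problems.

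## Supplementary Materials

Positive constants $c$ and $C$ depend only on $c_0$, $K_0$, $s_0$ and $\alpha$. Note that $n\eta^{3/2}=\sqrt{\log p}\ge n^{c_0/2}$.

### S1. Proof of Proposition 1

The transform $g(z)=\int(z-y)^{-1}d\mu(y)$ solves $zg^2-(z+1-\omega)g+1=0$, and it is the smaller root for real $z\ge\gamma$. Since $1+\lambda_k+A_k=z_k+1-\omega$, this equation gives

$$
z-z_k=\frac{\{1-(1+\lambda_k)g\}(1-A_kg)}{g(1-g)}. \tag{S.1}
$$

Thus $g(z_k)=\min\{(1+\lambda_k)^{-1},A_k^{-1}\}$ and $\int\sigma_k\,d\mu=1-q_k$. Partial fractions give

$$
\frac{1-A_kg(z)}{z-z_k}=\int\frac{\sigma_k(y)}{z-y}\,d\mu(y)+\frac{q_k}{z-z_k}. \tag{S.2}
$$

Under the assumption of part (ii) or (iii), $\Sigma(y)$ is bounded, so we may expand (2.2) in $R$. The linear term is $\frac12\sum_kq_kR_{kk}$. In part (ii) it vanishes and $g(z_k)=1/A_k$, so that

$$
\int(\sigma_k-1)(\sigma_l-1)\,d\mu=\frac{A_l-A_k}{z_l-z_k}-1=\frac{\lambda_k\lambda_l}{\omega-\lambda_k\lambda_l}.
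$$

The case of equal strengths follows by continuity. This proves (ii) and (iii).

For (i), take a positive diagonal matrix $\Sigma$. Let $w\sim N(0,\Sigma)$ and $x\mid w\sim N(\beta^Tw,I-\beta^T\beta)$. The covariance matrix of $x_T$ has determinant $\det\{I+R_T(\Sigma-I)\}$. Logarithms of principal minors of a positive definite matrix are submodular, so $\Psi(R_T)$ is supermodular.

Fix $T\subset\mathcal A$ and $j\in\mathcal A\setminus T$. Put $a=(I-R_T)^{-1}\beta_j$ and $\rho=a^T\beta_j$. Condition (C3) gives $\rho\le1-c_0$ and $\rho\le|\beta_j|^2/c_0$. Gaussian conditioning gives

$$
x_j=a^T(w-\beta_Tx_T)+\sqrt{1-\rho}\,\zeta, \tag{S.3}
$$

where $\zeta$ is standard normal and independent of $(w,x_T)$. Hence $\mathrm{Var}(x_j\mid x_T)=v:=1-\rho+t$, where

$$
t=t(\Sigma)=\mathrm{Var}(a^Tw\mid x_T)=a^T\{\Sigma^{-1}+(I-R_T)^{-1}-I\}^{-1}a. \tag{S.4}
$$

As a least-squares residual variance, $t(\Sigma)$ is a minimum of increasing affine functions of $\Sigma$ with nonnegative intercepts. It is therefore increasing and concave, and $t(b\Sigma)\le b\,t(\Sigma)$ for $b\ge1$. Also $t(I)=\rho$.

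Now take $\Sigma=\Sigma(y)$ and let $\mathcal I=n\{\Psi(R_{T\cup\{j\}})-\Psi(R_T)\}$. Then

$$
\frac{2\mathcal I}{n}=-\int\log v\,d\mu=\int(v-1-\log v)\,d\mu+\Big(\rho-\int t\,d\mu\Big). \tag{S.5}
$$

The last bracket is nonnegative by Jensen's inequality, because $\int\Sigma\,d\mu\preceq I$. This proves monotonicity.

When $T=\emptyset$, the function $v(y)$ has derivative at least $c|\beta_j|^2$ on $[\gamma_-,\gamma)$. So $|v-1|\ge c|\beta_j|^2$ on a set of $\mu$-measure at least $c$, and (S.5) gives $\Psi(\beta_j\beta_j^T)\ge c|\beta_j|^4$. ∎

We record a consequence for general $T$. Supermodularity gives $n\rho^2\le C\mathcal I$. Put $\theta=t/v$, so that

$$
\theta-\rho=(1-\rho)(1-1/v). \tag{S.6}
$$

Since $v-1-\log v\ge c(1-1/v)^2$ for $v\ge c_0$, (S.5) yields

$$
n\rho^2+n\int\theta^2\,d\mu\le C\mathcal I. \tag{S.7}
$$

### S2. An Entropy Bound

In this section there is one factor, and we drop its subscript. We write $h$ for differential entropy.

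**Lemma S1.** *Let $F\sim N(0,I_n)$, let $b$ be uniform on the sphere of radius $\sqrt\lambda$ in $\mathbb R^{\omega n+1}$, and let $Z=Fb^T+E$, with $F$, $b$ and $E$ independent. Then*

$$
h(F\mid Z)\ge\frac n2\int\{1+\log(2\pi\sigma)\}\,d\mu-C\log n .
$$

*Proof.* For $t>0$, let $H=\sqrt tF+\zeta$, where $\zeta\sim N(0,I_n)$ is independent of everything else. Let $\hat F$ and $\hat b$ be the posterior means given $(Z,H)$. Define

$$
N=(F-\hat F)^TF/n,\qquad e=\mathbb EN,\qquad \varsigma^2=\mathrm{Var}(N),\qquad D=1+\lambda+t.
$$

Then $e=e(t)$ is the minimum mean squared error per coordinate, and $1/D\le e\le1/(1+t)$. Since $|b|^2=\lambda$,

$$
\mathbb E(F\mid b,Z,H)=(Zb+\sqrt tH)/D. \tag{S.8}
$$

*Step 1: an exact identity.* By (S.8), $\mathbb E\{\hat F^T(Eb+\sqrt t\zeta-F)\}=0$. We have $\mathbb E\hat F^TF=n(1-e)$. Gaussian integration by parts gives $\mathbb E\hat F^T\zeta=n\sqrt t\,e$.

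The derivative of $\hat F_i$ in $Z_{il}$ is the posterior mean of $(F_i-\hat F_i)F_ib_l$. Integrating by parts in $E$ and conditioning on $(Z,H)$ therefore gives $\mathbb E\hat F^TEb=n\,\mathbb E(N\hat b^Tb)$. Thus

$$
1-(1+t)e=\mathbb E(N\,\hat b^Tb). \tag{S.9}
$$

*Step 2: eliminating $b$.* Given $(F,Z,H)$, the vector $b$ has a von Mises–Fisher law with mean $\chi Z^TF/n$ for a scalar $\chi$. Amos (1974) proved, for the modified Bessel functions, that

$$
\frac{x}{\nu+1+\sqrt{x^2+(\nu+1)^2}}\le\frac{I_{\nu+1}(x)}{I_\nu(x)}\le\frac{x}{\nu+\sqrt{x^2+\nu^2}}.
$$

Taking $\nu=(\omega n-1)/2$ and $x=\sqrt\lambda|Z^TF|$, we obtain

$$
\chi=\frac{\lambda}{\omega/2+\sqrt{\lambda|Z^TF|^2/n^2+\omega^2/4}}+O(1/n).
$$

The variable $|Z^TF|^2/n^2$ has mean $\lambda+\omega+O(1/n)$ and centered $L^4$ norm $O(n^{-1/2})$. By Taylor expansion, $\delta=\chi-1/A$ satisfies $|\mathbb E\delta|\le C/n$ and $\|\delta\|_4\le Cn^{-1/2}$.

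Let $J=\hat b^TZ^TF/n$, so that $\|J\|_4\le C$. The right side of (S.9) equals $\mathbb E(N\chi J)$. Averaging (S.8) over $b$ gives $Z\hat b=D\hat F-\sqrt tH$. Hence

$$
J=1+\lambda-DN+\mathcal R,\qquad \mathcal R=(1+\lambda)(|F|^2/n-1)-\sqrt t\,F^T\zeta/n,
$$

where $\mathbb E\mathcal R=0$ and $\mathrm{Var}(\mathcal R)\le CD/n$. It follows that

$$
\mathbb E(NJ)\le(1+\lambda)e-De^2-D\varsigma^2+C\varsigma\sqrt{D/n}.
$$

Using $eD\le C$, we also have

$$
|\mathbb E(NJ\delta)|\le|\mathbb E\{(N-e)J\delta\}|+e|\mathrm{Cov}(J,\delta)|+e|\mathbb EJ\,\mathbb E\delta|\le C\varsigma n^{-1/2}+C/n.
$$

The negative term $-D\varsigma^2$ absorbs the terms linear in $\varsigma$ at a cost of $C/n$. Therefore (S.9) gives, uniformly in $t$,

$$
De^2-(AD+1-\omega)e+A\le C/n. \tag{S.10}
$$

*Step 3: integration.* The smaller root of the quadratic in (S.10) is

$$
e_*(t)=Ag(AD)=\int\frac{\sigma}{1+t\sigma}\,d\mu.
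$$

Its discriminant is $(AD-\gamma)(AD-\gamma_-)\ge ct(1+t)$, since $AD\ge\gamma+t$. By convexity,

$$
e_*-e\le\frac{C}{n\sqrt{t(1+t)}}.
$$

For $t>n$ we use instead $e_*-e\le1/t-1/D\le C/t^2$. Hence $\int_0^\infty(e_*-e)\,dt\le C\log n/n$.

The identity of Guo, Shamai and Verdú (2005) between mutual information and mean squared error gives

$$
h(F\mid Z)=\frac n2(1+\log2\pi)-\frac n2\int_0^\infty\Big\{\frac1{1+t}-e(t)\Big\}dt.
$$

With $e_*$ in place of $e$, the integral equals $-\int\log\sigma\,d\mu$. The lemma follows. ∎

Return to $K$ factors and take $V$ Haar distributed, which does not change the law of $(G,F)$. The chain rule and conditioning give

$$
h(F\mid G)\ge\sum_kh(F_k\mid Z,F_{-k},V_{-k}).
$$

Given $V_{-k}$, only the restriction of $Z$ to the orthogonal complement of $V_{-k}$ carries information on $F_k$. That restriction is the model of Lemma S1. Consequently,

$$
h(F\mid G)\ge\frac n2\sum_k\int\{1+\log(2\pi\sigma_k)\}\,d\mu-C\log n. \tag{S.11}
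$$

### S3. Proof of Theorem 4(i)

Fix $V$ and put $Y=ZV$. Then $G=YY^T/n+G_0$, where $G_0=E_0E_0^T/n$ and $E_0$ is an $n\times\omega n$ standard Gaussian matrix independent of $(Y,F)$. The matrix $\bar Y=Y(I+\Lambda)^{-1/2}$ is also standard Gaussian.

Choose $\eta'\in\{\eta/4,\ldots,\eta/4^{K+1}\}$ so that no $z_k-\gamma$ lies in $(\eta'/2,2\eta')$. Let $\Gamma$ be the positively oriented rectangle with vertices $-1\pm\mathrm i$ and $\gamma+\eta'\pm\mathrm i$. Put $r=|z-\gamma|$. On $\Gamma$,

$$
r\ge c\eta,\qquad|z-z_k|\ge c(r+z_k-\gamma). \tag{S.12}
$$

Write $U\prec U'$, or $U=O_\prec(U')$, if $P(|U|>n^\epsilon U')\le n^{-m}$ for all fixed $\epsilon,m>0$ and all large $n$. Let $g_n(z)=n^{-1}\mathrm{tr}(z-G_0)^{-1}$. We use Theorems 2.4, 2.5 and 2.10 and Remarks 2.6–2.7 of Bloemendal et al. (2014). They give $(\|G_0\|-\gamma)_+\prec n^{-2/3}$. Simultaneously for $z\in\Gamma$, they also give

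$$
u^T(z-G_0)^{-1}u'-g(z)u^Tu'\prec n^{-1/2}r^{-1/4},\qquad g_n(z)-g(z)\prec\frac1{n|\mathrm{Im}\,z|}.
$$

The first bound holds for deterministic unit vectors $u,u'$. The second holds when $|\mathrm{Im}\,z|\ge n^{-1+\epsilon}$, for any fixed $\epsilon>0$. On the remaining short arcs, the first bound gives $g_n-g\prec1$. With $\Delta(z)=\bar Y^T(z-G_0)^{-1}\bar Y/n-g(z)I$, we conclude that

$$
\|\Delta(z)\|\prec n^{-1/2}r^{-1/4},\qquad\oint_\Gamma|g_n-g|\,|dz|\prec\frac1n. \tag{S.13}
$$

We work on the event $\|G_0\|\le\gamma+\eta'/2$ and on the events implicit in (S.13). Their complements have probability smaller than any power of $n$, and the variables whose expectations we take have polynomially bounded moments. The complements are therefore negligible.

*Linear statistics.* Suppose that $\varphi$ is analytic on the closed rectangle, and real and monotone on its real section. Apply Cauchy's formula to $G_0$, and use (S.13) and the interlacing inequalities $\ell_i(G_0)\le\ell_i\le\ell_{i-K}(G_0)$. This gives

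$$
\sum_{i>K_0}\varphi(\ell_i)=n\int\varphi\,d\mu+O_\prec\Big(\max_\Gamma|\varphi|\Big). \tag{S.14}
$$

Put $\sigma_k^\eta(y)=A_k/(z_k+\eta-y)$. On our event, $\hat\sigma_{ik}=\sigma_k^\eta(\ell_i)$ for $i>K_0$. Thus

$$
\mathbb E\sum_i\log\hat\sigma_{ik}\le n\int\log\sigma_k^\eta\,d\mu+Cn\eta^{3/2}. \tag{S.15}
$$

*The quadratic term.* We next prove that

$$
\mathbb E\sum_i\frac{(u_i^TF_k)^2}{\hat\sigma_{ik}}\le n\int\frac{\sigma_k}{\sigma_k^\eta}\,d\mu+Cn\eta^{3/2}. \tag{S.16}
$$

The terms with $i\le K_0$ contribute at most one. Let $\varphi=1/\sigma_k^\eta$, which is linear and is positive below $\gamma+\eta'$. The remaining terms are bounded by the sum of $\varphi(\ell_i)(u_i^TF_k)^2$ over $\ell_i<\gamma+\eta'$. Moreover,

$$
\mathbb E\{(u_i^TF_k)^2\mid Z\}=\frac{\lambda_k}{(1+\lambda_k)^2}(u_i^TY_k)^2+\frac1{1+\lambda_k}. \tag{S.17}
$$

The constant term is handled by (S.14). For the other term, let $\mathcal D(z)=(I+\Lambda)^{-1}-g(z)I$, with diagonal entries $\mathcal D_l$. The Woodbury identity gives

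$$
Y_k^T(z-G)^{-1}Y_k/n=(1+\lambda_k)^{-1}[(\mathcal D-\Delta)^{-1}]_{kk}-1. \tag{S.18}
$$

Since $z=1/g+\omega/(1-g)$ is bounded on $\Gamma$, we have $|g(1-g)|\ge c$ there. Also $|A_l^{-1}-(1+\lambda_l)^{-1}|\le C\sqrt{z_l-\gamma}$. Identity (S.1) then yields

$$
|z-z_l|\le C|\mathcal D_l|\big(|\mathcal D_l|+\sqrt{z_l-\gamma}\big).
$$

Together with (S.12), this implies $|\mathcal D_l|^2\ge c(r+z_l-\gamma)$ for every $l$. In particular, $|\varphi|\le C|\mathcal D_k|^2$ on $\Gamma$, and $\|\mathcal D^{-1}\|\|\Delta\|\prec(n\eta^{3/2})^{-1/2}$. So $\mathcal D-\Delta$ is invertible on $\Gamma$, with inverse of norm at most $Cr^{-1/2}$. Expand

$$
(\mathcal D-\Delta)^{-1}=\mathcal D^{-1}+\mathcal D^{-1}\Delta\mathcal D^{-1}+\mathcal D^{-1}\Delta(\mathcal D-\Delta)^{-1}\Delta\mathcal D^{-1}.
$$

Multiply the $(k,k)$ entry by $n\varphi$ and integrate over $\Gamma$. The last term contributes $O_\prec(\oint r^{-1}|dz|)=O_\prec(1)$. In the middle term, $\mathbb E(\Delta_{kk}\mid G_0)=g_n-g$, so its conditional mean is $O_\prec(1)$ by (S.13).

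Combining (S.17), (S.18) and then (S.1), the deterministic contributions add up to

$$
\frac n{2\pi\mathrm i}\oint_\Gamma\varphi\,\frac{g(1-g)}{1-(1+\lambda_k)g}\,dz
=\frac n{2\pi\mathrm i}\oint_\Gamma\varphi\,\frac{1-A_kg}{z-z_k}\,dz .
$$

By (S.2), this equals $n\int\varphi\sigma_k\,d\mu$, plus $n\eta q_k/A_k$ if $z_k$ is inside $\Gamma$. In that case $q_k\le C\sqrt\eta$. This proves (S.16).

*Conclusion.* The relative entropy is the Gaussian cross-entropy minus $h(F\mid G)$. By (S.11), (S.15) and (S.16),

$$
\mathrm{KL}(P\|\tilde P)\le\frac n2\sum_k\int\Big(\frac{\sigma_k}{\sigma_k^\eta}-1-\log\frac{\sigma_k}{\sigma_k^\eta}\Big)d\mu+Cn\eta^{3/2}.
$$

Put $\delta(y)=\eta/(\gamma-y)$. Then $1\le\sigma_k/\sigma_k^\eta\le1+\delta$. The square-root decay of the density of $\mu$ at $\gamma$ gives

$$
\int\min(\delta,\delta^2)\,d\mu\le C\eta^{3/2}. \tag{S.19}
$$

Hence $\mathrm{KL}(P\|\tilde P)\le Cn\eta^{3/2}$, as required. ∎

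We will use the standard consequence

$$
P(\mathcal B)\le\frac{C\sqrt{\log p}}{\log\{1/\tilde P(\mathcal B)\}}\quad\text{for every event }\mathcal B. \tag{S.20}
$$

### S4. Proof of Theorem 4(ii)

The difference $\iota^*(T)-\iota(T)$ is a log likelihood ratio between marginals of $P$ and $\tilde P$. Its mean is at most $C\sqrt{\log p}$, and its negative part has mean at most one. It is therefore $O_P(\sqrt{\log p})$, and it suffices to treat $\iota$.

The increments of $\Psi$ are nonnegative, so we may add one covariate at a time. Take $T'=T\cup\{j\}$ and use the notation of Section S1. Let $t_i$, $v_i$ and $\theta_i$ be the values of $t$, $v$ and $\theta$ at $\Sigma=\hat\Sigma_i$. Then $c_0\le v_i\le Cn$ and $0\le\theta_i\le1$. Set

$$
\tilde{\mathcal I}=-\frac12\sum_i\log v_i,\qquad\Upsilon=n\rho^2+\sum_i\theta_i^2+L.
$$

*Step 1: the centering.* Let $t^\eta$, $v^\eta$ and $\theta^\eta$ correspond to $\Sigma=\mathrm{diag}(\sigma_k^\eta)$. They extend analytically to the rectangle, where the matrix inverted in (S.4) has real part at least $c\eta I$. There $\mathrm{Re}\,v^\eta\ge c_0$, $|v^\eta|\le Cn$ and $|\theta^\eta|\le2$. Thus (S.14) applies to $\log v^\eta$ and $(\theta^\eta)^2$.

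The properties of $t$ in Section S1 give $\theta^\eta\le\theta$ and $0\le\log(v/v^\eta)\le\theta\delta$ on the support of $\mu$. Split the integral according to whether $\delta>1$, and apply Cauchy–Schwarz where $\delta\le1$. By (S.7) and (S.19), with probability tending to one,

$$
|\tilde{\mathcal I}-\mathcal I|\le C(\sqrt{L\mathcal I}+L),\qquad\Upsilon\le C(\mathcal I+L). \tag{S.21}
$$

*Step 2: a decomposition.* Put $h_i=u_i^T(F-X_T\beta_T^T)a$. By (S.3),

$$
u_i^TX_j=h_i+\sqrt{1-\rho}\,\zeta_i.
$$

Under both $P$ and $\tilde P$, the $\zeta_i$ are independent standard normal variables, independent of $(G,F,X_T)$. Under $P$, rotation invariance of the norm gives $\sum_ih_i^2\sim\rho\chi_n^2$.

Write $h_i=m_i+\sqrt{t_i}\,\xi_i$, where $m_i$ is the conditional mean of $h_i$ given $(G,X_T)$ under $\tilde P$. Under $\tilde P$, the $\xi_i$ are independent standard normal variables given $(G,X_T)$. Let $\psi_i=h_i-\sqrt{t_i}\,\xi_i/v_i$. Expanding the conditional Gaussian density and using (S.6) gives

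$$
\begin{aligned}
2\{\iota(T')-\iota(T)-\tilde{\mathcal I}\}
={}&\Big(\sum_ih_i^2-n\rho\Big)-\sum_i\theta_i(\xi_i^2-1)\\
&+\sum_i(\theta_i-\rho)(\zeta_i^2-1)+2\sqrt{1-\rho}\sum_i\psi_i\zeta_i .
\end{aligned} \tag{S.22}
$$

By (S.20), any fixed number of bounds that hold with $\tilde P$-probability $1-C\exp(-L)$ hold with $P$-probability tending to one. We use this for Gaussian tail bounds and for Bernstein's inequality for weighted chi-square sums. The first three terms of (S.22) are then $O_P(\sqrt{L\Upsilon})$. The last is $O_P(\sqrt{\mathcal V})$, where $\mathcal V=\sum_i\psi_i^2$.

*Step 3: bounding $\mathcal V$.* We have the identity

$$
\mathcal V=\sum_ih_i^2-\sum_i(2-1/v_i)\theta_i\xi_i^2-2\sum_im_i\sqrt{t_i}\,\xi_i/v_i .
$$

Under $\tilde P$, the last sum is conditionally centered Gaussian with variance $\sum_im_i^2t_i/v_i^2$. Since $m_i=\psi_i-(1-1/v_i)\sqrt{t_i}\,\xi_i$, this variance is at most $C(\mathcal V+\sum_i\theta_i^2\xi_i^2)$. The same tail bounds therefore give

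$$
\mathcal V\le\sum_i\{\rho-(2-1/v_i)\theta_i\}+O_P\big(\sqrt{L(\mathcal V+\Upsilon)}\big).
$$

For $c_0\le v\le Cn$ we have $1/v-1\le-\log v+C(\log n)(1-1/v)^2$. Together with (S.6), this bounds the displayed sum by $2|\tilde{\mathcal I}|+C\Upsilon\log n$. Solving for $\mathcal V$ and using (S.21) gives $\mathcal V=O_P\{(\mathcal I+L)\log n\}$.

Since $\log n\le L$ for large $n$, (S.21) and (S.22) complete the proof. ∎

### S5. Proofs of Theorems 1–3

**Proof of Theorem 1.** An inactive column and its $M$ copies are exchangeable given $Z$ and all remaining columns. The scan treats them symmetrically, so each is equally likely to belong to the maximizer. The maximizer has at most $s_0$ columns in total. The expected number of inactive originals in it is therefore at most $s_0/(M+1)\le\alpha$. ∎

**Proof of Theorem 2(i).** Put $L_1=(\log p)^{3/4}$. For $T\subset\mathcal A$, the function $\iota_\vartheta(T)$ has Lipschitz constant $O_P(n^3)$ in $(\Lambda,\beta_T)$ near the true parameter. Indeed, $\Omega_{iT}^{-1}$ is bounded there, $\Omega_{iT}$ is $Cn^2$-Lipschitz, and $\sum_i|x_{iT}|^2=O_P(n)$. Rounding the true parameter to the grid gives $W(T)\ge\iota(T)-1$ with probability tending to one.

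Let $N$ be a set of inactive or knockoff columns. Under $\tilde P$, extended by the independent knockoffs, $\exp\{\iota_\vartheta(T\cup N)-\iota(T)\}$ has mean one for every grid point $\vartheta$. The grid has $n^{O(1)}$ points, and there are at most $\{(M+1)p\}^k$ sets $N$ of size $k$. Markov's inequality, a union bound and (S.20) show that, with probability tending to one,

$$
W(T\cup N)\le\iota(T)+|N|\log p+L_1/3
$$

for all $T\subset\mathcal A$ and all $N$ with $|T\cup N|\le s_0$. Removing a nonempty $N$ therefore increases the penalized criterion. Hence the maximizer is a subset of $\mathcal A$.

Let $S=\mathcal A(1+\epsilon)$, and let $T\subset\mathcal A$ not contain $S$. By supermodularity and (2.3),

$$
n\{\Psi(R_{T\cup S})-\Psi(R_T)\}\ge n\{\Psi(R_S)-\Psi(R_{T\cap S})\}\ge(1+\epsilon)|S\setminus T|\log p .
$$

By Theorem 4(ii) and the preceding bounds on $W$, the set $T\cup S$ has a larger penalized criterion than $T$, with probability tending to one. There are at most $2^{s_0}$ such sets $T$, so the result follows. ∎

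**Proof of Theorem 2(ii).** We use a truncated covering argument of the type in Han and Verdú (1993). Under the uniform prior, $Z$ is independent of $X$ given $G$, because right rotations of $Z$ leave their joint law unchanged.

Let $S=\mathcal A(1-\epsilon)$ and $U=\mathcal A\setminus S$, and condition on the positions of $S$. For $U'\subset U$, define

$$
Q_{U'}=\exp\{\iota^*(S\cup U')-\iota^*(S)\}.
$$

This is the density of $X_{U'}$ given $(Z,X_S)$, relative to the standard normal law. By (2.3) and Theorem 4(ii), the event

$$
\mathcal B=\big\{Q_{U'}\le p^{(1-3\epsilon/4)|U'|}\text{ for every nonempty }U'\subset U\big\}
$$

has probability tending to one.

Generate the positions of $U$ in two stages. First choose uniformly random disjoint groups of $p'=\lceil p^{1-\epsilon/2}\rceil$ unused positions, one group for each member of $U$. Then place each member uniformly within its group.

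Let $P_0$ be the law under which $(Z,X_S)$ has its true distribution and all other columns are independent standard normal. Given the groups, the likelihood ratio of the data relative to $P_0$ is the average $\bar Q$ of $Q_U$ over the $(p')^{|U|}$ placements. Let $\bar Q_{\mathcal B}$ be the corresponding average of $Q_U1_{\mathcal B}$.

Work under $P_0$, conditionally on $(Z,X_S)$. Two placements with no common position contribute independent terms. If they agree exactly on a nonempty set $U'$, their covariance is at most

$$
\mathbb E_0\big[Q_{U'}^2\,1\{Q_{U'}\le p^{(1-3\epsilon/4)|U'|}\}\mid Z,X_S\big]\le p^{(1-3\epsilon/4)|U'|}.
$$

Such pairs form a fraction at most $(p')^{-|U'|}$ of all pairs. The conditional variance of $\bar Q_{\mathcal B}$ is therefore at most $2^sp^{-\epsilon/4}$. Its conditional mean is $P(\mathcal B\mid Z,X_S)$. Hence

$$
\mathbb E_0|\bar Q-1|\le2P(\mathcal B^c)+(2^sp^{-\epsilon/4})^{1/2}\to0.
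$$

So the joint law of the data and the groups is within $o(1)$ in total variation of a law under which they are independent. Under that law, a selected set of size at most $p^{\epsilon/4}$ meets a group with probability at most $sp^{\epsilon/4}p'/(p-s)\to0$. This proves the first claim.

A selected set larger than $p^{\epsilon/4}$ has false discovery proportion at least $1-sp^{-\epsilon/4}$. Under FDR control it occurs with probability at most $\alpha+o(1)$, which proves the second claim. ∎

**Proof of Theorem 3.** Let $\pi$ be the conditional probability, given $(Z,X_j)$, that an independent standard normal column has index at least $\psi(Z,X_j)$. If $X_j$ were independent of $Z$, the event $\pi\le p^{-1+\epsilon/2}$ would have probability at most $p^{-1+\epsilon/2}$. A change of measure and Theorem 4(ii) give

$$
P(\pi\le p^{-1+\epsilon/2})\le P\{\iota^*(\{j\})>(1-3\epsilon/4)\log p\}+p^{-\epsilon/4}\to0.
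$$

Given $(Z,X_j)$, the number of inactive covariates with index at least that of $X_j$ is binomial with parameters $p-s$ and $\pi$. It therefore exceeds $p^{\epsilon/3}$ with probability tending to one. ∎

## References

Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. *Mathematics of Computation 28*, 239–251.

Aubin, B., B. Loureiro, A. Maillard, F. Krzakala, and L. Zdeborová (2019). The spiked matrix model with generative priors. *Advances in Neural Information Processing Systems 32*.

Baik, J., G. Ben Arous, and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *The Annals of Probability 33*, 1643–1697.

Baik, J., E. Collins-Woodfin, P. Le Doussal, and H. Wu (2021). Spherical spin glass model with external field. *Journal of Statistical Physics 183*, 31.

Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory 37*, 1034–1054.

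Benaych-Georges, F. and R. R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis 111*, 120–135.

Bloemendal, A., L. Erdős, A. Knowles, H.-T. Yau, and J. Yin (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electronic Journal of Probability 19*(33), 1–53. arXiv:1308.5729.

Bloemendal, A., A. Knowles, H.-T. Yau, and J. Yin (2016). On the principal components of sample covariance matrices. *Probability Theory and Related Fields 164*, 459–552.

Candès, E., Y. Fan, L. Janson, and J. Lv (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B 80*, 551–577.

Dobriban, E. (2017). Sharp detection in PCA under correlations: all eigenvalues matter. *The Annals of Statistics 45*, 1810–1833.

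Gimenez, J. R. and J. Zou (2019). Improving the stability of the knockoff procedure: multiple simultaneous knockoffs and entropy maximization. *Proceedings of AISTATS*.

Guo, D., S. Shamai, and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory 51*, 1261–1282.

Han, T. S. and S. Verdú (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory 39*, 752–772.

Hou, W., Z. Gao, and R. S. Tsay (2026). Supervised factor-augmented matrix regression with weak factors. arXiv:2611.08941.

Jin, Y., Y.-H. Kim, and B. D. Rao (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Transactions on Information Theory 57*, 7877–7892.

Lelarge, M. and L. Miolane (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probability Theory and Related Fields 173*, 859–929.

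Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

Motahari, A. S. and A. K. Khandani (2011). To decode the interference or to consider it as noise. *IEEE Transactions on Information Theory 57*, 1274–1283.

Noiry, N. (2021). Spectral measures of spiked random matrices. *Journal of Theoretical Probability 34*, 923–952.

Onatski, A., M. J. Moreira, and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. *The Annals of Statistics 41*, 1204–1231.

Pan, H., W. Xiong, and M. Ai (in press). Conditional quantile-based variable screening with FDR control in joint factor models. *Statistica Sinica*. doi:10.5705/ss.202025.0167.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica 17*, 1617–1642.

Roy, J. and X. Lin (2000). Latent variable models for longitudinal data with multiple continuous outcomes. *Biometrics 56*, 1047–1054.

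Scarlett, J. and V. Cevher (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Transactions on Information Theory 63*, 593–620.

Yu, C., W. Guo, X. Song, and H. Cui (2023). Feature screening with latent responses. *Biometrics 79*, 878–890.
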